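\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\na}{\mathsf a}
\newcommand{\nb}{\mathsf b}
\newcommand{\ns}{\mathsf s}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Dynamical Optimal Transport on Graphs is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
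The dynamical optimal transport problem on a finite weighted graph is convex, and its geodesic equation is a finite Hamiltonian system to which Newton's method can be applied. We prove that computing the transport distance to a prescribed number of digits is nevertheless PSPACE-complete. This holds for the logarithmic, arithmetic, geometric, harmonic and upwind weight functions, even with strictly positive marginals. Relative accuracy $\varepsilon$ can be reached in time polynomial in $1/\varepsilon$, and under the Exponential Time Hypothesis a power of $1/\varepsilon$ is necessary. Without any complexity assumption, we construct graphs on which every nearly optimal density oscillates exponentially many times. Piecewise polynomial curves therefore cannot exceed a fixed algebraic order uniformly over graphs, whatever their time grids and degrees.
\end{abstract}

\maketitle

\section{Introduction}

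Optimal transport (OT) has a static formulation, in terms of couplings, and a dynamical one, due to Benamou and Brenier \cite{BB}. In Euclidean space the two give the same distance. On a finite graph they differ. The static problem is a linear program, and can be solved exactly in polynomial time. The dynamical problem was introduced by Maas \cite{Maas}, Mielke \cite{Mielke} and Chow, Huang, Li and Zhou \cite{CHLZ}. It is the one that turns Markov chains into gradient flows and underlies the entropic Ricci curvature of \cite{EM}.

In this work we determine the computational complexity of the dynamical problem. For probability vectors $\mu,\nu$ on a graph $G=(V,E,\Omega)$ with edge weights $\omega_{ij}$, it reads
\begin{equation}\label{eq:OT}
W(\mu,\nu)^2=\inf\Big\{\int_0^1\sum_{(i,j)\in E}\frac{(J_{ij})_+^2}{\omega_{ij}\,\theta(\rho_i,\rho_j)}\,dt:\ \dot\rho+\dv J=0,\ \rho(0)=\mu,\ \rho(1)=\nu\Big\},
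\end{equation}
where the weight function $\theta$ is fixed, for example the logarithmic mean.

Several numerical methods are available, all based on discretizing time. Solomon et al.\ \cite{SRGB} use cone programming for the harmonic mean. Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} use proximal splitting and prove $\Gamma$-convergence. Cui, Dieci and Zhou \cite{CDZ} apply multiple shooting to the geodesic equation. Our starting point is the work of Chen, Cui, Dieci and Zhou \cite{CCDZ}. They combine a first-order scheme with Newton's iteration, treat mean and upwind weights, and establish local quadratic convergence under positivity and invertibility assumptions. They propose higher-order integrators as the next step. Since \eqref{eq:OT} is convex and Newton's iteration doubles the number of correct digits, one may hope that a good enough time discretization computes $W$ at a cost polynomial in the number of digits, as in the static case.

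We show that no algorithm does so unless $\mathrm P=\mathrm{PSPACE}$. Computing $W$ to high precision is PSPACE-complete for each of the standard weight functions, and under the Exponential Time Hypothesis the cost of relative accuracy $\varepsilon$ is a power of $1/\varepsilon$ (Theorem~\ref{thm:main}). The obstruction can be seen in the geodesics themselves, which may oscillate exponentially many times. This gives an unconditional order barrier for piecewise polynomial curves (Theorem~\ref{thm:osc}).

We know of no earlier hardness result for \eqref{eq:OT}. Known hardness results in OT, such as those for barycenters \cite{AB} and for product marginals \cite{TSKN}, rely on an exponentially large implicit state space. Here the state space is listed in the input. Kawamura \cite{Kawamura} showed that Lipschitz initial value problems can be PSPACE-complete, but there the vector field is an arbitrary polynomial-time computable function. In \eqref{eq:OT} only finitely many weights and masses can be chosen. The closest result in spirit is due to Disser and Skutella \cite{DS}, who use exponential counting gadgets to show that the average arrival time of an earliest arrival flow is NP-hard to compute.

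Two difficulties have to be overcome. First, \eqref{eq:OT} is autonomous and has no potential, capacities or forcing. We create a clock from two heavy vertices whose dual variables drift apart linearly in time. A fast subnetwork evaluates a circuit on the reading of this clock, and its outputs act as time-dependent penalties on a light ``token'' of mass. Second, a convex problem offers no evident way to correct errors during an exponentially long computation. We therefore store nothing but the position of the token, which is confined by barriers that open and close on schedule. The analysis uses one explicit curve and one explicit Hamilton--Jacobi subsolution.

Several ingredients are borrowed. Duality with subsolutions is developed in \cite{EMW,GLM}, and we need only its elementary half. That a counter and a tiny memory capture PSPACE goes back to Cai and Furst \cite{CF}. Iterated tent maps are a standard source of oscillation in piecewise linear circuits \cite{Telgarsky}. The simulation of $(\max,+,-)$ circuits by maxima of averages follows Balaji et al.\ \cite{BKNPS}.

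The paper is organized as follows. Section~\ref{sec:2} states the results and proves the upper bounds. Section~\ref{sec:3} constructs the hard graphs. Section~\ref{sec:4} analyzes the OT problem on them and completes the proofs.

\section{Computing the transport distance on graphs}\label{sec:2}

\subsection{Discrete OT problem on graphs}
Let $G$ be a connected, simple, undirected graph with $N$ vertices and symmetric weights $\omega_{ij}\in[\omega_{\min},\omega_{\max}]$, $\omega_{\min}>0$. A \emph{flux} is a skew-symmetric matrix $J$ supported on $E$, and $(\dv J)_i=\sum_jJ_{ij}$. A \emph{curve} is a pair $(\rho,J)$ with $\rho\ge0$ absolutely continuous, $J$ integrable and $\dot\rho+\dv J=0$. We denote the integrand of \eqref{eq:OT} by $A(\rho,J)$ and call $\int A\,dt$ the \emph{action}. The sum runs over ordered pairs, with $0/0=0$ and $x/0=\infty$ for $x>0$. The substitution $J_{ij}=\sqrt{\omega_{ij}}\,\theta_{ij}v_{ij}$ gives the velocity formulation of \cite{CCDZ}.

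\begin{definition}\label{def:adm}
A weight function is \emph{admissible} if it is one of the following:
\begin{enumerate}
\item[(U)] the upwind weight $\theta(a,b)=a$;
\item[(A)] the arithmetic mean $\theta(a,b)=(a+b)/2$;
\item[(S)] a continuous, symmetric, concave, $1$-homogeneous function $\theta\geq0$ with $\theta(1,1)=1$ and $\theta(1,0)=0$, computable to any precision in polynomial time, such that $\theta(1,\cdot)$ is $C^2$ with negative second derivative on $(0,\infty)$.
\end{enumerate}
\end{definition}

Class (S) contains the logarithmic, geometric and harmonic means. For the logarithmic mean, $W$ is, up to a constant factor, the metric of \cite{Maas} for the chain with rates $\omega_{ij}$. We fix an admissible $\theta$ throughout.

We have $\min\{a,b\}\le\theta(a,b)\le\max\{a,b\}$. The function $A$ is nonincreasing in $\rho$. It is convex and $1$-homogeneous in $(\rho,J)$, hence subadditive. The distance $W$ satisfies the triangle inequality. Since $W^2$ is linear under scaling of the marginals, we may use marginals of any common total mass.

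Every $d\in\mathbb R^N$ with zero sum is the divergence of a flux on a spanning tree, with entries at most $\|d\|_1$. For probability vectors we obtain
\begin{equation}\label{eq:crude}
\frac{\|\mu-\nu\|_\infty^2}{N\omega_{\max}}\le W(\mu,\nu)^2\le\frac{64N^2}{\omega_{\min}},
\qquad
W(\mu,\nu)^2\le\frac{N\|\mu-\nu\|_1^2}{\omega_{\min}\min_i\min\{\mu_i,\nu_i\}}.
\end{equation}
The first bound is Cauchy--Schwarz. The second follows by joining each marginal to the uniform vector along $(1-t^2)\mu+t^2\mathbf 1/N$ or its time reversal. The third follows by linear interpolation.

For a Lipschitz function $S:[0,1]\to\mathbb R^N$, define the \emph{gap}
\[
\cG(\rho,J)=A(\rho,J)-2\sum_{\{i,j\}\in E}J_{ij}(S_j-S_i)-2\sum_i\rho_i\dot S_i ,
\]
where each edge is counted once. It is subadditive in $(\rho,J)$. Every curve from $\mu$ to $\nu$ satisfies
\begin{equation}\label{eq:gap}
\int_0^1A\,dt=\cD(\nu)+\int_0^1\cG\,dt,\qquad \cD(\nu):=2\langle\nu,S(1)\rangle-2\langle\mu,S(0)\rangle .
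\end{equation}
If $\cG\ge0$ for a.e.\ $t$ and all $(\rho,J)$, then $S$ is a \emph{subsolution} and $W(\mu,\nu)^2\ge\cD(\nu)$. By completing the square, an edge with $S_j\ge S_i$ contributes at least
\begin{equation}\label{eq:square}
-\omega_{ij}\,\theta(\rho_i,\rho_j)(S_j-S_i)^2
\end{equation}
to the first two terms of $\cG$.

\subsection{Main results}
An instance of the \emph{distance problem} consists of a graph with rational weights, rational probability vectors $\mu,\nu$, and a rational $\varepsilon\in(0,1)$, all written in binary. The task is to output $\widehat W$ with $|\widehat W-W(\mu,\nu)|\le\varepsilon W(\mu,\nu)$. The Exponential Time Hypothesis (ETH) \cite{IP} states that, for some $s>0$, satisfiability of $3$-CNF formulas in $k$ variables cannot be decided in time $O(2^{sk})$.

\begin{theorem}\label{thm:main}
Let $\theta$ be admissible, and let $\mathrm{size}$ denote the length of the input.
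\begin{enumerate}
\item[(i)] The distance problem can be solved in polynomial space. It can also be solved in time $\poly(\mathrm{size},1/\varepsilon)$.
\item[(ii)] The distance problem is PSPACE-hard. More precisely, every instance of a problem in PSPACE can be decided in polynomial time from the answers to two instances with the same graph, the same $\mu$ and strictly positive marginals.
\item[(iii)] Under ETH there is $c=c(\theta)>0$ such that it cannot be solved in time $\poly(\mathrm{size})\,\varepsilon^{-c}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:osc}
Let $\theta$ be admissible. There is $C=C(\theta)$ such that for every $n\ge2$ there exist a graph with at most $n^C$ vertices and weights in $[2^{-Cn},2^{Cn}]$, strictly positive marginals $\mu,\nu$, a vertex $i$ and a number $\bar\rho$ with the following property. For every curve from $\mu$ to $\nu$ of action at most $(1+2^{-Cn})W(\mu,\nu)^2$, the function $\rho_i-\bar\rho$ changes sign at least $2^n$ times.
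\end{theorem}

\begin{remark}
A function that is a polynomial of degree at most $q$ on each of $M$ intervals changes sign at most $M(q+1)$ times. On these graphs, a piecewise polynomial curve whose action has relative error $\varepsilon=2^{-Cn}$ therefore needs $M(q+1)\ge\varepsilon^{-1/C}$, although the graph has only $(\log\frac1\varepsilon)^{O(1)}$ vertices. This is consistent with fast convergence of Newton's iteration on a given time grid. It is the grid that must be large.
\end{remark}

\subsection{A finite-difference scheme and the upper bounds}
Let $0<\sigma\le1$ and $M=\lceil\sigma^{-2}\rceil$. Write $\wedge$ for the componentwise minimum, and consider the convex program
\[
P_\sigma=\inf\Big\{\frac4\sigma A(\rho^0,J^0)+M\sum_{m=1}^MA(\rho^{m-1}\wedge\rho^m,J^m)+\frac4\sigma A(\rho^M,J^{M+1})\Big\}.
\]
The constraints are $\rho^m\ge0$ and $\rho^m-\rho^{m-1}+\dv J^m=0$ for $0\le m\le M+1$, with $\rho^{-1}=\mu$ and $\rho^{M+1}=\nu$.

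\begin{proposition}\label{prop:scheme}
On every graph, $(1+2\sigma)^{-1}W(\mu,\nu)^2\le P_\sigma\le(1+6\sigma)W(\mu,\nu)^2$.
\end{proposition}

\begin{proof}
Given a feasible point, join $\mu$ to $\rho^0$ in time $\sigma$ by $(1-s^2)\mu+s^2\rho^0$, $s=t/\sigma$, with flux $2sJ^0/\sigma$. (This profile also appears in \cite{ERSS}.) Treat the last step symmetrically, and interpolate the others linearly in time $1/M$ each. The action is at most the objective and the duration is $1+2\sigma$. Rescaling time gives the first inequality.

Conversely, let $a>W(\mu,\nu)^2$. After reparametrization there is a curve with $A\le a$ a.e. Extend it to $\mathbb R$ by constants, with zero flux, and let $(\tilde\rho,\tilde J)$ be its convolution with $e^{-|t|/\sigma}/(2\sigma)$. Jensen's inequality gives $A(\tilde\rho,\tilde J)\le a$, and $A(\tilde\rho,\tilde J)\le a/2$ at $t=0,1$. Put
\[
\rho^m=\tilde\rho(m/M),\quad J^m=\int_{(m-1)/M}^{m/M}\tilde J,\quad J^0=\int_{-\infty}^0\tilde J=\sigma\tilde J(0),\quad J^{M+1}=\int_1^\infty\tilde J=\sigma\tilde J(1).
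\]
Each end term is at most $2\sigma a$. Since $|\partial_t\tilde\rho_i|\le\tilde\rho_i/\sigma$, we have $\rho^{m-1}\wedge\rho^m\ge e^{-\sigma}\tilde\rho(t)$ on the $m$-th interval. By Jensen's inequality again, the middle term is at most $e^\sigma a\le(1+2\sigma)a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Assume $\mu\neq\nu$ and take $\sigma=\varepsilon/20$. By \eqref{eq:crude}, $2^{-\poly}\le W^2\le2^{\poly}$, where $\poly$ denotes a polynomial in the input size. Replace $(\rho^m,J^m)$ by $((1-\xi)\rho^m+\xi\mathbf 1/N,(1-\xi)J^m)$, and correct the two end steps by tree fluxes. By subadditivity, the objective increases by $O(\xi N^2/(\sigma\omega_{\min}))$. With negligible error we may thus impose $\rho^m\ge2^{-\poly}$, and also $|J^m|\le2^{\poly}$.

Use the constraints to eliminate the fluxes on a spanning tree. The remaining variables range over a product of simplices and boxes, on which the objective is convex and $2^{\poly}$-Lipschitz. The ellipsoid method minimizes such a function to within $2^{-\poly}$ in time polynomial in the dimension and the input size \cite[Section 4.3]{GLS}. This proves the time bound.

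For the space bound, restrict all variables to a grid of mesh $2^{-\poly}$. The objective is a sum along a chain. The minimum over a subchain with given end densities is found by enumerating the density at its midpoint and recursing on both halves, as in Savitch's theorem \cite{Savitch}. The depth is $O(\log M)$, and each level uses polynomial space.
\end{proof}

\section{Encoding a computation in a graph}\label{sec:3}

\subsection{Token programs}
A \emph{token program} consists of a set $\cR$ of \emph{registers}, a start register, two distinct registers $\yes$ and $\no$, and a Boolean circuit that maps each $r\in\{0,\dots,2^{n-1}-1\}$ to an instruction. An instruction is either ``skip'' or a pair $(i,j)$ of distinct registers. The latter moves the token to $j$ if it is at $i$. The instructions are executed in order, and we require that the token ends at $\yes$ or $\no$.

\begin{lemma}\label{lem:token}
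Deciding whether the token ends at $\yes$ is PSPACE-hard.
\end{lemma}

\begin{proof}
We reduce from the truth of a quantified formula $\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,\phi(x)$ \cite{SM}. Call the value $1$ \emph{decisive} for $\exists$, and $0$ decisive for $\forall$. An automaton with states $*$ and $(d,v)$, where $0\le d\le k$ and $v\in\{0,1\}$, starts at $*$ and reads all $x\in\{0,1\}^k$ in lexicographic order. On reading $x$ it takes three steps.
\begin{enumerate}
\item If the state is $*$, it becomes $(k,\phi(x))$.
\item While $d\ge1$, and either $x_d=1$ or $v$ is decisive for $\mathsf Q_d$, decrease $d$ by one.
\item If now $d\ge1$ and $x_{d+1}=\dots=x_k=1$, the state becomes $*$.
\end{enumerate}
This is depth-first evaluation with short cuts. A branch $x_d=1$ is evaluated only if its sibling was not decisive, and then it has the same value as its parent. By induction, the state $(d,v)$ means that the subformula with $x_1,\dots,x_d$ fixed has value $v$. The last state is $(0,v)$, with $v$ the value of the formula.

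Let $f_x$ be the transition map, and take two registers $s,s'$ for each state $s$. For each $x$, execute $(s,f_x(s)')$ for all $s$, and then $(s',s)$ for all $s$. After padding with skips, the $r$-th instruction is given by a circuit of polynomial size.
\end{proof}

The \emph{memory graph} $H$ consists of the registers and a \emph{guard} $g_{ij}$ for each ordered pair of distinct registers. Its edges form the paths $i\sim g_{ij}\sim g_{ji}\sim j$. Divide $[0,1]$ into $2^n$ equal \emph{slots}, two for each instruction, and let $s\in[0,1]$ be the local coordinate in a slot. Let $B(s)$ equal $0$ outside $[\frac14,\frac34]$, equal $1$ on $[\frac38,\frac58]$, and be affine in between.

We define \emph{penalties} $p_v(t)\in[0,1]$ for $v\in H$. By default, $p_v=0$ on registers and $p_v=1$ on guards. An instruction $(i,j)$ makes two changes. In its first slot, $p_{g_{ij}}=p_{g_{ji}}=1-B(s)$, which opens the path from $i$ to $j$. In its second slot, $p_i=B(s)$, which expels the token from $i$.

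\begin{lemma}\label{lem:schedule}
Let $k$ be the final register. There are a curve $(\hat m,\hat J)$ on $H$ from the unit mass at the start register to the unit mass at $k$, and functions $w_v:[0,1]\to[0,1]$, such that $\hat m$ and $w$ are $O(2^n)$-Lipschitz and:
\begin{enumerate}
\item[(a)] $\hat J_{vv'}^2\le O(4^n)\min\{\hat m_v,\hat m_{v'}\}$;
\item[(b)] $p_v=w_v=0$ wherever $\hat m_v>0$;
\item[(c)] $\dot w_v\le0$ a.e.\ where $p_v<1$, and $w_v=w_{v'}$ for $v\sim v'$ unless $p_v=p_{v'}=1$;
\item[(d)] $w_i(1)=1$ for every register $i\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $w_{g_{ij}}=w_i$ at all times. Between instructions, $w$ equals $0$ at the register holding the token and $1$ at the other registers. In the first slot of $(i,j)$, lower $w_i$ and $w_j$ linearly to their minimum during $s\in[0,\frac14]$. If the token is at $i$, move it across the three edges to $j$, one after another, during $s\in[\frac38,\frac58]$. On each edge use the masses $\cos^2\varphi$ and $\sin^2\varphi$, with $\varphi$ affine in time. Then $\hat J^2\le4\dot\varphi^2\min\{\cos^2\varphi,\sin^2\varphi\}$. In the second slot, raise $w_i$ linearly to $1$ during $s\in[\frac38,\frac58]$. At that time $i$ and all its guards have penalty $1$. The assertions follow by inspection.
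\end{proof}

\subsection{Max-average circuits}
A \emph{max-average circuit} has nodes on levels $0,\dots,D$. Level $0$ has two nodes, with values $u_{\na}(t)=t$ and $u_{\nb}(t)=0$. A node $j$ on level $h\ge1$ has one or two \emph{choices} $c=(j_1,j_2,b_c)$, where $j_1,j_2$ are possibly equal nodes on level $h-1$ and $b_c\in\{0,1\}$. Its value and the \emph{slack} of a choice are
\[
u_j=\max_c\Big\{\frac{u_{j_1}+u_{j_2}}2+b_c\Big\},\qquad \sigma_c=u_j-\frac{u_{j_1}+u_{j_2}}2-b_c\ge0 .
\]
Each $u_j$ is convex and piecewise affine, with slopes in $[0,1]$ and values in $[0,D+1]$. Each $\sigma_c$ is $1$-Lipschitz.

\begin{lemma}\label{lem:circuit}
From a token program whose circuit has depth $d$, one can construct in polynomial time a connected max-average circuit with $D=O(n+d+\log|\cR|)$, which has nodes $o(v)$, $v\in H$, on level $D$ and a further node with value $Q(t)$, such that
\begin{equation}\label{eq:out}
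u_{o(v)}(t)=Q(t)-\eta\,p_v(t),\qquad\eta=2^{1-D}.
\end{equation}
\end{lemma}

\begin{proof}
We first compute $p_v$ from $t$ and $1$ with the operations $+$, $-$ and $\max$, which also give $\min$. Put $T(x)=\min\{2x,2-2x\}$ and $\clip(x)=\min\{1,\max\{0,x\}\}$. Then $B(s)=\clip(4T^{n+1}(t)-2)$.

Let $r_1\dots r_n$ be the binary digits of the slot number, and $r_0=0$. Suppose $s\in[\frac14,\frac34]$ and $1\le j\le n$. Then $|2T^{j-1}(t)-1|\ge2^{-n-1}$, and $T^{j-1}(t)>\frac12$ exactly when $r_{j-1}\ne r_j$. Hence
\[
\clip\big(2^{n+1}(2T^{j-1}(t)-1)\big)=r_{j-1}\oplus r_j .
\]
Implement Boolean gates by $\min$, $\max$ and $1-x$. We obtain $I_v(t)\in[0,1]$ which, for such $s$, indicates whether $p_v$ departs from its default in this slot. Then $p_v=\min\{I_v,B\}$ for registers and $p_v=1-\min\{I_v,B\}$ for guards, for all $t$. The depth is $O(n+d+\log|\cR|)$. Make this circuit layered, using $x=\max\{x,x\}$.

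Next, create nodes with values $0,1,t$ on level $1$, and one with the choice $(\na,\nb,0)$ to ensure connectedness. Represent each quantity in layer $h$ as $x=2^h(X^+-X^-)$, where $X^\pm$ are node values on level $h+1$. The pairs for $x+y$, $x-y$ and $\max\{x,y\}$ are, respectively,
\[
\Big(\tfrac{X^++Y^+}2,\tfrac{X^-+Y^-}2\Big),\quad
\Big(\tfrac{X^++Y^-}2,\tfrac{X^-+Y^+}2\Big),\quad
\Big(\max\big\{\tfrac{X^++Y^-}2,\tfrac{X^-+Y^+}2\big\},\tfrac{X^-+Y^-}2\Big).
\]
Thus $-p_v=2^h(X_v^+-X_v^-)$ with a common $h$. Pad the list $(X_v^-)_{v\in H}$ to a length that is a power of two, and let $Q$ be its average, computed by a binary tree. Let $u_{o(v)}$ be the same average with the entry $X_v^-$ replaced by $X_v^+$.
\end{proof}

\subsection{Cells}
The hard graph is assembled from copies of a path with three vertices. In this subsection $K$ denotes constants that depend only on $\theta$.

\begin{lemma}\label{lem:const}
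There are $\gamma>0$ and $\beta\ge0$, computable to any precision in polynomial time, such that $\theta(1,\beta)=\gamma(\frac12+\beta)$ and
\begin{equation}\label{eq:upper}
(1+s)\theta(a,b)\le\gamma\Big[\big(\tfrac12+(\tfrac12+\beta)s+Ks^2\big)a+b\Big]\qquad(a,b\ge0,\ |s|\le1/K).
\end{equation}
If $\beta>0$, then also
\begin{equation}\label{eq:lower}
\theta(a,b)\ge\gamma(a/2+b)-K(b-\beta a)^2/a\qquad(|b/a-\beta|\le1/K).
\end{equation}
\end{lemma}

\begin{proof}
Take $(\gamma,\beta)=(2,0)$ in case (U) and $(1,0)$ in case (A). In case (S), let $\phi=\theta(1,\cdot)$. The ratio $\phi(b)/(\frac12+b)$ tends to zero as $b\to0$ and as $b\to\infty$. It has a unique, nondegenerate maximum $\gamma$ at some $\beta>0$, where $\phi'(\beta)=\gamma$. Both numbers can be found by ternary search.

By the implicit function theorem, $\psi(s)=\max_b\{(1+s)\phi(b)/\gamma-b\}$ is $C^2$ near $0$. Moreover $\psi(0)=\frac12$ and $\psi'(0)=\phi(\beta)/\gamma=\frac12+\beta$. Taylor expansion of $\psi$ and homogeneity give \eqref{eq:upper}. Taylor expansion of $\phi$ gives \eqref{eq:lower}.
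\end{proof}

Put $\alpha=1/(1+2\beta)$. A \emph{cell of length $l$} consists of a center $0$ joined to two leaves $1,2$ by edges of weight $1/(\gamma l^2)$. In an \emph{outward} cell, both edges are oriented away from the center. In a \emph{through} cell, the first edge is oriented towards the center; we use these only for symmetric $\theta$. The orientations serve only for bookkeeping.

The \emph{standard state of mass $m$} has mass $\alpha m$ at the center, mass $\alpha\beta m$ at each leaf, and flux $m/(2l)$ along each oriented edge. Let $\cG_c$ be the part of $\cG$ that comes from the vertices and edges of a cell $c$.

\begin{lemma}\label{lem:cell}
Suppose that $S$ increases by $l(1+x_1)$ and $l(1+x_2)$ along the oriented edges of a cell, and that $-2\dot S_i=1+y_i$ for $i=0,1,2$. Assume all $|x_i|,|y_i|\le\zeta\le1/K$, and put
\[
\Delta=\alpha y_0+\alpha\beta(y_1+y_2)-x_1-x_2 .
\]
Then $\cG_c=m\Delta$ in the standard state of mass $m$, and $\cG_c\ge(\Delta-K\zeta^2)\rho_0/\alpha$ in every state.
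\end{lemma}

\begin{proof}
In the standard state, $\omega\theta=m/(2l^2)$ on each edge. The three terms of $\cG_c$ are therefore $m$, $-m(2+x_1+x_2)$ and $m(1+\alpha y_0+\alpha\beta(y_1+y_2))$.

In a general state, \eqref{eq:square} bounds the contribution of edge $i$ from below by $-\gamma^{-1}(1+x_i)^2\theta(\rho_0,\rho_i)$. Apply \eqref{eq:upper} with $1+s=(1+x_i)^2/(1+y_i)$ and multiply by $1+y_i$. This gives
\[
\gamma^{-1}(1+x_i)^2\theta(\rho_0,\rho_i)\le\big(\tfrac12+x_i/\alpha-\beta y_i+K\zeta^2\big)\rho_0+(1+y_i)\rho_i .
\]
Subtract these two bounds from $\sum_{i=0}^2(1+y_i)\rho_i$.
\end{proof}

\subsection{The graph}
Fix a token program and the circuit of Lemma~\ref{lem:circuit}. Let $\Lambda$ be the maximum of $2^n$, $2^D$ and the number of vertices of the graph below; that number does not depend on the weights. Put $z=\Lambda^{-C_0}$, where the integer $C_0$ is large and depends only on $\theta$.

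We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le C\Lambda^CY$ with $C$ depending only on $\theta$, and not on $C_0$. Thus $O^*(z)$ is smaller than any fixed multiple of $\eta$ once $C_0$ is large. The parameters are
\[
\delta=z^4,\qquad\ell=z^{21},\qquad R=z^{-50},\qquad\chi=\ell\delta/L,\qquad\xi=\chi z^3,
\]
together with
\[
\begin{array}{lllll}
\text{cases (A), (S):}&L=z^{7},&\kappa=0,&\varsigma=-1,&\text{so that }\chi=z^{18};\\[2pt]
\text{case (U):}&L=z^{-7},&\kappa=1/L,&\varsigma=+1,&\text{so that }\chi=z^{32}.
\end{array}
\]
In all cases
\begin{equation}\label{eq:scales}
\kappa\le z^7,\qquad\beta L\lesssim z^7,\qquad\ell z^7/L=\xi\ge z^{35}.
\end{equation}

The vertex set of $G$ is a disjoint union of cells. Some vertices are also grouped into \emph{clusters}: one for each node of the circuit, and one more called $\ns$.
\begin{enumerate}
\item \emph{Gate cells.} Each choice $c=(j_1,j_2,b_c)$ of a node $j$ gives an outward cell of length $\ell_c=\ell(1-\delta b_c+z^7)$. Its center lies in cluster $j$, and its leaves lie in clusters $j_1$ and $j_2$.
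\item \emph{Memory cells.} Each $v\in H$ is the center of a cell of length $L$, with first leaf in cluster $\ns$ and second leaf in cluster $o(v)$. It is a through cell in cases (A), (S) and an outward cell in case (U). The edges of $H$ are included with weight $1/\xi$.
\item \emph{Reservoirs.} For $x\in\{\na,\nb,\ns\}$ there is an outward cell with center in cluster $x$ and leaves in no cluster. Its edges have weight $\lambda_x/(\gamma R^4)$, where $\lambda_{\na}=1-2\ell\delta$ and $\lambda_{\nb}=\lambda_{\ns}=1$.
\item \emph{Wires.} The vertices of each cluster are joined in a path by edges of weight $z^{-90}$.
\end{enumerate}
This graph is simple and connected. The reservoirs $\na$ and $\nb$ form the clock. Mass at $v\in H$ drives a flux into the circuit at $o(v)$, and in this way it feels the penalty $p_v$.

\section{Properties of the OT problem on the constructed graph}\label{sec:4}

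\subsection{A subsolution}
With $w$ from Lemma~\ref{lem:schedule}, put
\[
2\alpha U_v(t)=z^2w_v(t)-\int_0^t\big(Q(s)+z^3\big)\,ds,
\]
and define
\[
S(t)=-\frac t2+\begin{cases}
-h\ell+\ell\delta\,u_j(t)&\text{on the cluster of a node $j$ on level $h$},\\
-D\ell-L+\chi U_v(t)&\text{at }v\in H,\\
-D\ell-L+\varsigma L&\text{on cluster }\ns .
\end{cases}
\]
At the leaves of a reservoir, $S$ equals its value at the center plus $R^2$. Note that $-2\dot S=\lambda_x$ on reservoir $x$. The function $S$ depends on the whole run of the program, but it is used only in the analysis.

\begin{proposition}\label{prop:dual}
For a.e.\ $t$ and all $(\rho,J)$,
\begin{equation}\label{eq:dual}
\cG(\rho,J)\ge\tfrac12\chi\eta\sum_{v\in H}p_v\rho_v\ge0 .
\end{equation}
The same holds if a common constant in $[-1,1]$ is added to all $U_v$.
\end{proposition}

\begin{proof}
Wires contribute nonnegative terms, because $S$ is constant on each cluster. By \eqref{eq:square} and \eqref{eq:upper} with $s=0$, a reservoir contributes at least
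\[
\lambda_x\sum_{i=1,2}\big(\rho_0/2+\rho_i-\theta(\rho_0,\rho_i)/\gamma\big)\ge0 .
\]

For a gate cell, $x_i=(\ell/\ell_c)\,[\delta(u_{j_i}-u_j+b_c)-z^7]$ and $|y_i|\le2\ell\delta$. Hence
\begin{equation}\label{eq:Dgate}
\Delta_c=2(\ell/\ell_c)(\delta\sigma_c+z^7)+O(\ell\delta).
\end{equation}
Since $\zeta^2\lesssim\delta^2=z^8$, Lemma~\ref{lem:cell} gives $\cG_c\ge0$.

For the memory cell of $v$,
\[
x_1=-\varsigma\chi U_v/L,\quad x_2=\chi u_{o(v)}-\chi U_v/L,\quad y_0=-2\chi\dot U_v,\quad y_1=0,\quad y_2=-2\chi L\dot u_{o(v)} .
\]
Thus $x_1+x_2=\chi(u_{o(v)}-2\kappa U_v)$ and $\alpha y_0=\chi(Q+z^3-z^2\dot w_v)$. The common signal $Q$ cancels by \eqref{eq:out}, and \eqref{eq:scales} gives
\begin{equation}\label{eq:Dmem}
\Delta_v=\chi\big(\eta p_v+z^3-z^2\dot w_v+O^*(z^7)\big).
\end{equation}
Here $\zeta\lesssim\chi z^{-7}$, so $\zeta^2\lesssim\chi z^4$. Also $\dot w_v\lesssim1$, and $\dot w_v>0$ only where $p_v=1$. By Lemma~\ref{lem:cell}, the cell contributes at least $\frac34\chi\eta p_v\rho_v$.

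Finally, an edge $v\sim v'$ of $H$ contributes at least
\[
-\xi^{-1}\Big(\frac{\chi z^2}{2\alpha}\Big)^2(w_v-w_{v'})^2(\rho_v+\rho_{v'})\ge-\frac{\chi z}{4\alpha^2}\,(p_v\rho_v+p_{v'}\rho_{v'}),
\]
by Lemma~\ref{lem:schedule}(c). The sum of these terms is absorbed by $\frac14\chi\eta\sum_vp_v\rho_v$. We used only $\dot U_v$, the differences $U_v-U_{v'}$ and the bound $U_v\lesssim1$. This proves the last assertion as well.
\end{proof}

\subsection{A nearly optimal curve}
For $s\in[0,1]$, select at each node the first choice with zero slack at time $s$. Start a random walk at $o(v)$. From each node it follows the selected choice $(j_1,j_2,b_c)$ to $j_1$ or $j_2$, with probability $\frac12$ each. Let $q^v_c(s)$ be the probability that it uses $c$, and $\pi^v(s)$ the probability that it ends at $\na$. Freezing the selection gives an affine minorant of $u_{o(v)}$ with slope $\pi^v(s)$, which touches at $s$. Hence
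\begin{equation}\label{eq:slope}
\pi^v=\dot u_{o(v)}\quad\text{a.e.}
\end{equation}

Put $\tau=z^7$. Redefine $q^v_c(s)$ and $\pi^v(s)$ to be their values at $0$ for all $s\le\tau$, and their values at $1$ for all $s\ge1-\tau$. Let $\bar q^v_c(t)$ and $\bar\pi^v(t)$ be their averages over $[t-\tau,t+\tau]$. Then $\bar q^v_c$ is $\tau^{-1}$-Lipschitz and agrees with $q^v_c$ at $t=0,1$. Moreover,
\begin{equation}\label{eq:slack}
\sigma_c(t)\le2\tau\quad\text{whenever }\bar q^v_c(t)>0 .
\end{equation}

We now prescribe a \emph{basic state} at each time $t$.
\begin{itemize}
\item The memory cell of $v$ is in the standard state of mass $m_v=e^{-\kappa t}\hat m_v$. The flux on $H$ is $\alpha e^{-\kappa t}\hat J$.
\item The gate cell $c$ is in the standard state of mass $\ell_cq_c$, where $q_c=\sum_vm_v\bar q^v_c/(2L)$.
\item Each edge of reservoir $x$ carries the flux $f_x=\lambda_x/(2\alpha R)$. Each of its leaves has mass $\beta R+tf_x$.
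\end{itemize}
The masses at the three reservoir centers start at $R$ and are determined below. In addition, we place mass $\xi$ at every vertex. Let $\mu$ be the resulting vector at $t=0$.

For $k\in\{\yes,\no\}$, define $\nu^k$ away from the reservoir centers by the same formulas at $t=1$, with $\hat m(1)$ taken to be the unit mass at $k$. Fix its three remaining entries by requiring that $\nu^k-\mu$ have total mass zero, and that its masses on clusters $\ns$ and $\na$ be, respectively,
\begin{equation}\label{eq:totals}
\frac\varsigma{2L}\int_0^1e^{-\kappa t}\,dt-2f_{\ns}
\qquad\text{and}\qquad
\frac{Q(1)-Q(0)}{2L}-2f_{\na}.
\end{equation}
These three entries are $R+O^*(z^{-7})$, so $\mu,\nu^k\ge\xi$. To compute $\mu$, $\nu^{\yes}$ and $\nu^{\no}$, one evaluates the circuit only at $t=0$ and $t=1$. They are therefore computable to any precision in polynomial time.

\begin{proposition}\label{prop:primal}
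If the token ends at $k$, there is a curve from $\mu$ to $\nu^k$ with $\int_0^1\cG\,dt\lesssim\chi z^3$.
\end{proposition}

\begin{proof}
\emph{Step 1: the continuity equation.}
It holds at the reservoir leaves. It also holds at each $v\in H$. Indeed, a through cell has equal inflow and outflow at its center, while in case (U) we have $\alpha=1$ and the outflow is $m_v/L=\kappa m_v$.

Consider the cluster of a node $j$ on a positive level. The basic fluxes into and out of it balance, because the random walk conserves probability. Its mass, however, changes at a rate
\[
d_j\lesssim\frac{\ell}{L\tau}+\beta\lesssim\frac{z^7}L .
\]
Contract each cluster to a point and take a spanning tree of the graph formed by the edges of the gate cells. Along this tree, send the flux $d_j(t)$ from $\nb$ to each such $j$.

The basic fluxes deliver the mass $(2L)^{-1}\int\sum_vm_v\bar\pi^v\,dt$ to cluster $\na$. Each $m_v$ is $O^*(1)$-Lipschitz. By Lemma~\ref{lem:schedule}(b) and \eqref{eq:out}, $\dot u_{o(v)}=\dot Q$ a.e.\ on $\{m_v>0\}$. With \eqref{eq:slope} we get
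\[
\int_0^1\sum_vm_v\bar\pi^v\,dt=\int_0^1e^{-\kappa t}\dot Q\,dt+O^*(\tau)=Q(1)-Q(0)+O^*(z^7).
\]
So one more constant tree flux between $\nb$ and $\na$, of size $O^*(z^7/L)$, produces the total required in \eqref{eq:totals}. The total required for $\ns$ holds exactly.

Define the masses at the reservoir centers by the mass balance of clusters $\na$, $\nb$, $\ns$. They remain $R+O^*(z^{-7})$. Every cluster now satisfies its total mass balance. Hence there are fluxes on the wires, of size $O^*(z^{-7})$, that make the continuity equation hold at every vertex. By \eqref{eq:totals} and conservation of mass, the curve ends at $\nu^k$.

\emph{Step 2: the gap of the basic state.}
By Lemma~\ref{lem:cell}, \eqref{eq:Dgate} and \eqref{eq:slack}, the gate cells contribute
\[
\sum_c\ell_cq_c\Delta_c\lesssim(\ell/L)\,z^7=\xi .
\]
We have $p_v=\dot w_v=0$ a.e.\ on $\{m_v>0\}$. So by \eqref{eq:Dmem} the memory cells contribute $\sum_vm_v\Delta_v\lesssim\chi z^3=\xi$. On an edge of $H$ that carries flux, $w$ vanishes at both ends, so $S$ has no increment. By Lemma~\ref{lem:schedule}(a), such an edge contributes $O^*(\xi)$.

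For a reservoir, let $a=R+O^*(z^{-7})$ and $b=\beta R+tf_x$ be the masses at its center and leaves. Since $f_x=\lambda_x\theta(R,\beta R)/(\gamma R^2)$, its gap equals
\[
2\lambda_x\Big[\frac{\big(\theta(R,\beta R)-\theta(a,b)\big)^2}{\gamma\,\theta(a,b)}+\Big(\frac a2+b-\frac{\theta(a,b)}\gamma\Big)\Big].
\]
The first term is $O^*(z^{-14}/R)$. If $\beta>0$, so is the second, by \eqref{eq:lower}. If $\beta=0$, the second is at most $b\lesssim1/R$. In both cases the total is $O^*(z^{36})\lesssim\xi$.

\emph{Step 3: the gap of the corrections.}
By subadditivity, it remains to bound the gap of the state with mass $\xi$ at every vertex and with the tree and wire fluxes of Step 1. By \eqref{eq:scales}, it is
\[
\lesssim\ \xi+\frac{\ell^2(z^7/L)^2}\xi+\frac{\ell z^7}L+\frac{z^{90}z^{-14}}\xi\ \lesssim\ \xi .\qedhere
\]
\end{proof}

The terminal marginal that records the correct answer is therefore the closer one.

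\begin{proposition}\label{prop:sep}
If the token ends at $k$ and $k'$ is the other element of $\{\yes,\no\}$, then
\[
W(\mu,\nu^{k'})^2\ge W(\mu,\nu^k)^2+\tfrac12\chi z^2 .
\]
Both squared distances are $O^*(R^5)$.
\end{proposition}

\begin{proof}
By \eqref{eq:gap} and Propositions~\ref{prop:dual} and~\ref{prop:primal},
\[
W(\mu,\nu^{k'})^2-W(\mu,\nu^k)^2\ge2\langle\nu^{k'}-\nu^k,S(1)\rangle-O^*(\chi z^3).
\]
The vector $\nu^{k'}-\nu^k$ vanishes on the reservoir leaves and has zero total on cluster $\ns$, where $S$ is constant. By Lemma~\ref{lem:schedule}(b) and (d), its part on $H$ contributes
\[
2\alpha e^{-\kappa}\chi\big(U_{k'}(1)-U_k(1)\big)=e^{-\kappa}\chi z^2 .
\]
The second leaves of the memory cells of $k$ and $k'$ give contributions that cancel, because $p_k(1)=p_{k'}(1)=0$.

What remains lies on the gate cells and the centers of the reservoirs $\na,\nb$. It has zero total and $\ell^1$-norm $O^*(\ell/L)$, and $S(1)$ varies by $O^*(\ell)$ on these vertices. So it contributes $O^*(\ell^2/L)=O^*(\chi z^{17})$. This proves the inequality. The last assertion follows from \eqref{eq:crude}, since the total mass and $\omega_{\min}^{-1}$ are $O^*(R)$ and $O^*(R^4)$.
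\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Given a token program, construct $G$, $\mu$, $\nu^{\yes}$, $\nu^{\no}$ and normalize the marginals. By Proposition~\ref{prop:sep}, the ratio of the larger distance to the smaller is at least $1+z^{290}$.

All weights, and all entries of the marginals, lie between fixed powers of $z$. A relative perturbation of the weights changes $W^2$ by a comparable relative amount. Perturbations of the marginals are controlled by \eqref{eq:crude} and the triangle inequality. We may thus round all data to positive rationals with $O(\log(1/z))$ bits and keep the ratio above $1+z^{291}$. Since $\log(1/z)$ is polynomial in the size of the program, all of this takes polynomial time. Approximations of the two distances with $\varepsilon=z^{300}$ now reveal where the token ends. Lemma~\ref{lem:token} gives (ii).

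For (iii), take a $3$-CNF formula in $k$ variables, with at most $O(k^3)$ clauses. Use the two registers $\no$ and $\yes$, start at $\no$, and put $n=k+1$. Instruction $r$ is $(\no,\yes)$ if the digits of $r$ satisfy the formula, and a skip otherwise. The Boolean circuit has depth $O(\log k)$, so $\Lambda=2^{O(k)}$ and $1/\varepsilon\le2^{C_1k}$ with $C_1=C_1(\theta)$. An algorithm with running time $\poly(\mathrm{size})\,\varepsilon^{-c}$ would decide satisfiability in time $\poly(k)2^{cC_1k}$. For small $c$ this contradicts ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Use two registers and $2^{n+1}$ instructions that alternate between $(\no,\yes)$ and $(\yes,\no)$. Then $N=n^{O(1)}$ and $\Lambda=2^{O(n)}$. Let $\nu=\nu^k$, where $k$ is the final register. We work with unnormalized marginals.

Consider any curve of action at most $(1+z^{300})W(\mu,\nu)^2$. Since $W^2\lesssim R^5$, its action is at most $W^2+\chi z^3$. By \eqref{eq:gap} and Proposition~\ref{prop:primal}, it satisfies $\int\cG\,dt\lesssim\chi z^3$. Then \eqref{eq:dual} gives
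\begin{equation}\label{eq:conf}
\int_0^1\sum_{v\in H}p_v\rho_v\,dt\lesssim z^3 .
\end{equation}

Let $\rho_H=\sum_{v\in H}\rho_v$. Adding $\pm1$ to all $U_v$ changes the gap along the curve from $\cG$ to $\cG\mp2\chi\dot\rho_H$. Both expressions are nonnegative by Proposition~\ref{prop:dual}, so $|\dot\rho_H|\le\cG/(2\chi)$. Therefore $\rho_H(t)=\alpha+O^*(z^3)$ for all $t$.

In the middle quarter of the second slot of an instruction $(i,j)$, every vertex of $H$ other than $j$ has penalty $1$. This interval has length at least $1/(4\Lambda)$. By \eqref{eq:conf}, it contains a time at which $\rho_j=\alpha+O^*(z^3)$ and $\rho_i=O^*(z^3)$. Hence $\rho_{\yes}-\alpha/2$ takes alternating signs at $2^{n+1}$ successive times. Normalizing the marginals completes the proof.
\end{proof}

\section{Conclusion}
For each standard weight function, computing the dynamical transport distance on a weighted graph to high precision is PSPACE-complete. Under ETH, the worst-case cost of relative accuracy $\varepsilon$ is a power of $1/\varepsilon$. Higher-order integrators and Newton-type solvers may be very effective on particular graphs, but a guarantee that is polynomial in the number of digits must use assumptions on the instance.

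Our graphs have weights with polynomially many bits but exponentially different magnitudes, and the proof uses this separation of scales. We do not know whether the problem remains hard on unweighted graphs or on lattices. We have also not tried to optimize any exponent, and the best power of $1/\varepsilon$ remains to be determined.

\end{document}
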